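\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A synchronization transition in weakly coupled noisy leaky integrate and fire networks of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study excitatory leaky integrate and fire networks on regular graphs, with a suprathreshold current and Gaussian white noises. The coupling is weak, and the ratio $\kappa$ of the noise variance to the coupling is fixed. We prove that for small $\kappa$, on random $d$-regular graphs of any fixed degree $d\geq16$, a nearly synchronized network keeps almost all its phases together for a time exponential in the number of neurons. If the degree is large enough, but still fixed, synchronization eventually emerges from every initial condition. For large $\kappa$, it is lost on every regular graph.
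\end{abstract}

\section{Introduction}

A neuron receives the spikes of a very small fraction of the network it belongs to, and its membrane potential is subject to noise. Large populations of neurons nevertheless sustain common rhythms. In a large noisy network, some neurons are out of step at every instant. When each neuron has only a few inputs, these defects are not averaged out, and they may drag their neighbors with them. The question is whether the network repairs defects faster than it creates them, at a noise level which does not depend on its size.

Synchronization was first understood in deterministic and fully connected networks. It occurs for almost every initial state in the model of \citet{MS}, and for every initial state if the network is large enough compared with the inverse of the synaptic weights \citep{CG}. \citet{GT} added Brownian noises of variance $\varepsilon$. For $N$ fully connected neurons with leak rate $\gamma$ and weights at least $m$, they prove that, for small $\varepsilon$, a simultaneous spike of all the neurons is followed by another one with probability at least $(1-e^{-\gamma m^2/4\varepsilon})^N$. This bound is informative when $\varepsilon\log N$ is small compared with $\gamma m^2$, that is, when a typical cycle contains no defect at all.

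Infinite networks have mostly been studied in the mean-field limit, see \citet{DIRT}, \citet{CDRZ} and the survey of \citet{CR}. In this limit and for weak coupling, \citet{Ku} formally derived a phase model with a transition between synchrony and asynchrony. Sparse and complex networks have been analyzed through approximations and simulations \citep{Br,New}.

More is known for the Kuramoto model, whose drift is a smooth gradient. Without noise, it synchronizes from almost every initial state on good expanders \citep{ABK}, but not on random $3$-regular graphs \citep{CGM}. With noise, \citet{Co} proves that synchronization persists for times $e^{o(N)}$ on graphs which approximate the complete graph. This requires the degrees to diverge. For bounded degrees, the limit theorems of \citet{ORS} and \citet{LRW} describe interacting diffusions on bounded time intervals. We know of no proof that a noisy integrate and fire network of bounded degree stays synchronized as its size grows.

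Here we give such a proof, for the model of \citet{GT} placed on a sparse graph and weakly coupled. It applies to random $d$-regular graphs with $d\geq16$, whatever the parameters of the neurons, provided the current is suprathreshold. The noise may be a small constant times the total coupling $dm$, and we show that a large constant destroys synchronization. For larger fixed degrees, we also prove that synchronization emerges from every initial condition. The proof of stability makes no comparison with the mean-field limit. It compares the large deviation cost of creating a defect with that of repairing one, and combines them with a counting argument of the kind used to decode expander codes \citep{SS}.

Section~\ref{sec:model} describes the network and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} derives them from a reduction to a phase diffusion, uniform in the graph, which is established in the Appendix.

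\section{Model}\label{sec:model}

The neurons are the vertices of a simple undirected $d$-regular graph $G$ on $I=\{1,\dots,N\}$. We set $P_{ij}=1/d$ if $i$ and $j$ are neighbors, and $P_{ij}=0$ otherwise. We fix $\gamma>0$ and $\alpha\leq V_r<\theta<\beta$. The initial potentials are arbitrary points of $[\alpha,\theta)$.

In the sub-threshold regime, the potentials obey
\[
dV_i=-\gamma(V_i-\beta)\,dt+\sqrt\varepsilon\,dW_i,
\]
where the $W_i$ are independent Brownian motions. The firing regime occurs at each time $\tau$ when a potential reaches $\theta$. The set $J(\tau)$ of spiking neurons is the smallest set $J$ which contains every $i$ such that
\[
V_i(\tau-)+m\,|\{j\in J: j\text{ is a neighbor of }i\}|\geq\theta .
\]
The neurons of $J(\tau)$ are reset to $V_r$. Each other neuron gains $m>0$ per neighbor in $J(\tau)$. This is the rule of \citet{GT}, with weights $m$ on the edges of $G$ and $0$ elsewhere.

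We use the dimensionless parameters
\[
q=\frac{\beta-V_r}{\beta-\theta},\qquad b=\frac{dm}{\beta-\theta},\qquad \kappa=\frac{\varepsilon}{\gamma(\beta-\theta)\,dm}.
\]
Thus $b$ is the total coupling and $\kappa$ is the ratio of noise to coupling. From now on, the unit of time is such that $\gamma=1$. We always take $b\leq(q-1)/2$, so that the firing times do not accumulate (see the Appendix). We set
\[
Y_i=\frac{\beta-V_i}{\beta-\theta}>1,\qquad \varphi_i=\log\frac{q}{Y_i},\qquad T=\log q .
\]
Without noise and interaction, the phase $\varphi_i$ runs from $0$ to $T$ at unit speed between two spikes. We measure synchronization by the order parameter
\[
R(t)=\Big|\frac1N\sum_{j\in I}e^{2\pi\mathrm i\varphi_j(t)/T}\Big| .
\]
It is close to $1$ exactly when most neurons have nearly the same phase modulo $T$.

Let $k=\lfloor d/8\rfloor+1$, and let $\mathcal E(Z)$ be the number of edges with both ends in $Z\subset I$. For $a\in(0,1)$, we call $G$ an \emph{$a$-expander} if
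\begin{itemize}
\item[(E1)] the second largest eigenvalue of $P$ is at most $1-a$;
\item[(E2)] $\mathcal E(Z)\leq\frac38k|Z|$ whenever $|Z|\leq aN$.
\end{itemize}
We denote by $\lambda(G)$ the operator norm of $P$ on the vectors of sum zero.

All constants may depend on $\alpha,V_r,\theta,\beta$. They never depend on $N$, $d$, $G$, $b$ or the initial condition.

\section{Results}\label{sec:results}

Our main result is the stability of synchronization at a noise level independent of $N$.

\begin{theorem}\label{th:stab}
Let $a\in(0,1)$. There is $\eta_0>0$ with the following property. For every $\eta>0$ there is $\kappa_0>0$, and for every $\kappa\in(0,\kappa_0]$ there are $b_0,c,C>0$, such that if $G$ is an $a$-expander of degree $d\geq16$, $b\leq b_0$ and $R(0)\geq1-\eta_0$, then
\[
\PP\big(R(t)\geq1-\eta\ \text{ for all }t\in[C/b,\ e^{cN}/b]\big)\geq1-Ce^{-cN}.
\]
\end{theorem}

The number $\eta$ may be much smaller than $\eta_0$. So the network repairs a positive density of defects, wherever they are placed, in a time independent of $N$.

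The hypothesis holds for the uniform random $d$-regular graph, with $d\geq16$ fixed, for some $a=a(d)$ and with probability tending to $1$ as $N\to\infty$. Indeed, $\lambda(G)\leq2\sqrt{d-1}/d+o(1)$ by \citet{Fr}. Moreover, for $a$ small, every set $Z$ with $|Z|\leq aN$ has at least $(d-\frac94)|Z|$ outgoing edges \citep[Theorem 4.16]{HLW}. This means $\mathcal E(Z)\leq\frac98|Z|$, which gives (E2) since $k\geq3$.

We next consider networks which are not initially synchronized.

\begin{theorem}\label{th:sync}
There is $\lambda_0>0$ with the following property. For every $\eta>0$ there is $\kappa_0>0$, and for every $\kappa\in(0,\kappa_0]$ there are $b_0,c,C>0$, such that if $\lambda(G)\leq\lambda_0$ and $b\leq b_0$, then for every initial condition
\[
\PP\big(R(t)\geq1-\eta\big)\geq1-Ce^{-cN}\qquad\text{for all }t\geq e^{CN}/b .
\]
\end{theorem}

Since $\lambda_0$ depends only on the parameters of a single neuron, this applies to random regular graphs of any sufficiently large fixed degree. Such a network spends all but an exponentially small fraction of its time, in the long run, near the synchronized state.

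The last result shows that the noise cannot be of larger order.

\begin{theorem}\label{th:desync}
There is $\kappa_1<\infty$ with the following property. For every $\kappa\geq\kappa_1$ and $\eta>0$ there are $b_0,c,C>0$ such that, for every regular graph, every $b\leq b_0$ and every initial condition,
\[
\PP\big(R(t)\leq\eta\big)\geq1-Ce^{-cN}\qquad\text{for all }t\geq C/b .
\]
\end{theorem}

Take a random regular graph of fixed degree $d\geq16$, start from $V_i(0)=V_r$, and let successively $N\to\infty$, $t\to\infty$ and $b\to0$. By Theorems~\ref{th:stab} and~\ref{th:desync}, the order parameter stays close to $1$ for small $\kappa$ and tends to $0$ for large $\kappa$. In this sense there is a transition at a noise variance of order $\gamma(\beta-\theta)dm$.

\begin{remark}
The bound $b_0$ depends on $\kappa$, so the theorems do not cover the limit $\varepsilon\to0$ at fixed $m$. They also concern the closeness of phases, and not the exactly simultaneous spikes studied by \citet{GT}. In our regime, the noise accumulated in one cycle is much larger than the total input of a neuron, and neighbors rarely spike at the same instant. We do not treat the degrees $d\leq15$, we do not prove that the critical value of $\kappa$ is unique, and we do not claim that the waiting time in Theorem~\ref{th:sync} is sharp.
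\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{The Phase Diffusion}

We set
\[
\rho=\frac{q-1}{q+1},\qquad \mu=\frac{q+1}{2q},\qquad \ell=\frac T\rho\geq2,\qquad D=\frac{\kappa\mu}{\rho},\qquad v=\frac{b\mu}{T}.
\]
Let $f$ be the $\ell$-periodic function with $f(0)=0$ and
\[
f(y)=\frac{(1-\rho)e^{\rho y}-1}{\rho},\qquad 0<y<\ell .
\]
On $(0,\ell)$ it increases from $-1$ to $1$, with $1-\rho\leq f'\leq2$. Hence
\begin{equation}\label{eq:sign}
|f(y)+\sgn y|\leq2|y|\qquad\text{for }|y|<\ell .
\end{equation}
The \emph{phase diffusion} is the solution in $\mathbb R^N$ of
\begin{equation}\label{eq:X}
dX_i=F_i(X)\,ds+\sqrt{2D}\,dB_i,\qquad F_i(x)=\sum_jP_{ij}f(x_i-x_j),
\end{equation}
where the $B_i$ are independent Brownian motions. It is a graph version of the phase model of \citet{Ku}. Its drift is discontinuous and is not a gradient.

We write $\langle x,y\rangle=N^{-1}\sum x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Let $\sigma(y)=2\lfloor y/\ell\rfloor+1$ off $\ell\ZZ$, and $\sigma(n\ell)=2n$. Then $\sigma$ is odd and nondecreasing, and $f=f_0-\sigma$ where $f_0$ is $2$-Lipschitz on $\mathbb R$. Grouping the two orientations of each edge gives
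\begin{equation}\label{eq:onesided}
\langle x-y,F(x)-F(y)\rangle\leq4\|x-y\|^2 .
\end{equation}
Girsanov's theorem and \eqref{eq:onesided} show that \eqref{eq:X} has a unique strong solution.

We define
\[
\Delta(x)=\min_{\Theta\in\mathbb R,\ n\in\ZZ^N}\|x-\Theta\mathbf 1-\ell n\|,\qquad
\mathcal R(x)=\Big|\frac1N\sum_je^{2\pi\mathrm ix_j/\ell}\Big| .
\]
Then $R(t)=\mathcal R(\varphi(t)/\rho)$ and $8\Delta^2\leq\ell^2(1-\mathcal R)\leq2\pi^2\Delta^2$.

\begin{proposition}\label{prop:red}
Let $\kappa,S,\zeta,K>0$. There is $b_0>0$ such that the following holds for every $b\leq b_0$, every regular graph, every initial condition and every $t_0\geq0$. One can construct a phase diffusion with $X(0)=\varphi(t_0)/\rho$, driven by a Brownian motion independent of the past of the network at time $t_0$, such that with probability at least $1-4e^{-KN}$,
\[
\sup_{s\leq S}\big|\Phi\big(\varphi(t_0+s/v)/\rho\big)-\Phi(X(s))\big|\leq\zeta\qquad\text{for }\Phi=\Delta\text{ and }\Phi=\mathcal R .
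\]
\end{proposition}

The proof is in the Appendix.

\subsection{Proof of the Result of Stability (Th.~\ref{th:stab})}

In this subsection, $G$ is an $a$-expander of degree $d\geq16$, constants may depend on $a$, $D\leq1$, and
\[
w=\tfrac1{20},\qquad\delta=\tfrac1{1000}.
\]
We think of a neuron as a defect when it is farther than $w$ from a collective phase $\Theta$. If at most one eighth of its neighbors are defects, a neuron needs a time at least about $e^{0.019/D}$ to become a defect, and at most about $e^{0.017/D}$ to recover. We therefore observe the system over epochs of length about $e^{0.018/D}$.

We first define $\Theta$. Fix a smooth, even, $\ell$-periodic function $\chi$, positive off $\ell\ZZ$ and equal to $x^2/2$ on $[-w,w]$. Given $\Theta(0)$, let
\[
\Theta'=\frac1N\sum_i\chi'(X_i-\Theta),\qquad Q=\frac1N\sum_i\chi(X_i-\Theta).
\]
The pair $(X,\Theta)$ is a Markov process. Let $x_i\in[-\ell/2,\ell/2)$ be the representative of $X_i-\Theta$ modulo $\ell$, and let $\nu_r$ be the fraction of neurons with $|x_i|>r$. Since $Q$ is comparable to $\|x\|^2$, there is $Q_*>0$ such that
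\begin{equation}\label{eq:macro}
Q\leq Q_*\quad\Longrightarrow\quad|\Theta'|\leq\delta\ \text{ and }\ \nu_\delta\leq a .
\end{equation}

\begin{lemma}\label{lem:track}
There are $C_0,c_0>0$ such that, for all $\zeta>0$ and $S\geq1$, with probability at least $1-4Se^{-c_0\zeta^2N/D}$,
\[
Q(s)\leq e^{-as}Q(0)+C_0\Big(\sup_{u\leq s}\nu_w(u)+D+\zeta\Big)\qquad\text{for all }s\leq S .
\]
\end{lemma}

\begin{proof}
Let $g_i=\chi'(x_i)$, with mean $\bar g=\Theta'$. By It\^o's formula, the drift of $Q$ is at most
\[
\frac1{2N}\sum_{i,j}P_{ij}\big[g_if(x_i-x_j)+g_jf(x_j-x_i)\big]-\bar g^2+CD .
\]
If $|x_i|,|x_j|\leq w$, then by \eqref{eq:sign} the bracket is at most $-(1-4w)|x_i-x_j|\leq-(g_i-g_j)^2$. In all cases it is at most $-(g_i-g_j)^2+C$. By (E1), the drift is thus at most
\[
-a(\|g\|^2-\bar g^2)-\bar g^2+C(\nu_w+D)\leq-aQ+C'(\nu_w+D).
\]
The martingale part $M$ of $Q$ satisfies $d\langle M\rangle\leq CDN^{-1}ds$. With the stated probability, it oscillates by at most $\zeta$ on each interval $[n,n+1]$, $0\leq n<S$. Integration by parts on these intervals then gives $|\int_0^se^{-a(s-u)}dM(u)|\leq C\zeta$ for $s\leq S$.
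\end{proof}

For $A\subset I$, let $\overline A$ be the smallest set containing $A$ such that every neuron outside $\overline A$ has fewer than $k$ neighbors in $\overline A$. Let $\Gamma(A)\subset\overline A$ be the set of neurons with at least $k$ neighbors in $\overline A$. Both sets increase with $A$. Note that ``fewer than $k$'' means ``at most $d/8$''.

\begin{lemma}\label{lem:closure}
If $|A|\leq aN/2$, then $|\overline A|\leq\frac85|A|$ and $|\Gamma(A)|\leq\frac{24}{25}|A|$.
\end{lemma}

\begin{proof}
We obtain $\overline A$ from $A$ by adding, one at a time, neurons with at least $k$ neighbors in the current set. Suppose that a current set exceeds the size $\frac85|A|$, and let $Z$ be the first one. Then $|A|\geq k\geq3$, so $|Z|\leq2|A|\leq aN$. Hence $k(|Z|-|A|)\leq\mathcal E(Z)\leq\frac38k|Z|$, which contradicts $|Z|>\frac85|A|$. Next,
\[
k|\Gamma(A)|\leq\mathcal E(\Gamma(A))+\mathcal E(\overline A)\leq\tfrac38k\big(|\Gamma(A)|+|\overline A|\big),
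\]
so that $|\Gamma(A)|\leq\frac35|\overline A|$.
\end{proof}

A single neuron need not be attracted to $\Theta$, because its neighbors may be farther away than itself. The next lemma shows that level sets are attracted.

\begin{lemma}\label{lem:level}
Suppose $Q\leq Q_*$ and $h\leq1/4$. Let $U\subset I$ be such that every $i\in U$ satisfies $|x_i|\leq h$ and has fewer than $k$ neighbors outside $U$. Then, for $u\geq\delta$ and either sign, the set $Z=\{i\in U:\pm x_i>u\}$ satisfies
\[
\pm\sum_{i\in Z}F_i\leq-\Big(\frac{39}{64}-4h\Big)|Z| .
\]
\end{lemma}

\begin{proof}
Write $P(Z,Z')=\sum_{i\in Z,j\in Z'}P_{ij}$. By \eqref{eq:macro}, $|Z|\leq aN$. Since $d\geq16$ we have $k\leq3d/16$, so (E2) gives $P(Z,Z)\leq\frac9{64}|Z|$. For $i\in Z$ and $j\in U$, we replace $f(x_i-x_j)$ by $-\sgn(x_i-x_j)$, with an error at most $4h$. The signs cancel on the edges inside $Z$. Therefore
\begin{align*}
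\pm\sum_{i\in Z}F_i&\leq-P(Z,U\setminus Z)+P(Z,U^c)+4h|Z|\\
&=-|Z|+P(Z,Z)+2P(Z,U^c)+4h|Z| .
\end{align*}
We conclude with $P(Z,U^c)\leq|Z|/8$.
\end{proof}

In the next two lemmas, each neuron is \emph{watched} between two stopping times, possibly not at all. We assume that $|\Theta'|\leq\delta$ whenever some neuron is watched. The first lemma bounds the creation of defects.

\begin{lemma}\label{lem:barrier}
Consider a time interval of length $S\geq1$, a deterministic $\delta$-Lipschitz function $r\geq\delta$, and constants $c\in(0,1]$ and $y>0$ with $r+y<1$. Suppose that $|x_i|\leq r$ when we start to watch $i$, and that we stop at the latest when $|x_i|=r+y$. In the latter case we say that $i$ \emph{escapes}. Suppose also that at all times, for all $u\geq r$ and both signs, the set $Z$ of watched neurons with $\pm x_i>u$ satisfies
\begin{equation}\label{eq:levelhyp}
\pm\sum_{i\in Z}F_i\leq-(c+2\delta)|Z| .
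\end{equation}
Then the probability that at least $\zeta N$ neurons escape is at most $e^N\big(2SD^{-1}e^{-cy/D}\big)^{\zeta N}$.
\end{lemma}

\begin{proof}
Let $p=D/S\leq1$ and $\psi(z)=1-p+p\cosh(cz_+/D)\geq1$. Then $D\psi''\leq c\psi'+p/D$. The function $g=\psi'/\psi$ vanishes for $z\leq0$, and is nondecreasing because $p\leq1$.

Let $z_i=|x_i|-r$. Consider the product $\Pi$ of $N$ factors, the $i$-th being equal to $1$ before $i$ is watched, equal to $\psi(z_i)$ while it is watched, and frozen afterwards. The factors are continuous. Their martingale parts are orthogonal, since $\Theta$ is absolutely continuous. So the drift of $\Pi$ is at most
\[
\Pi\Big(\frac{Np}{D}+\sum_{i\text{ watched}}g(z_i)\big[\sgn(x_i)F_i+2\delta+c\big]\Big).
\]
We write $g(z_i)=\int_0^\infty g'(u)\mathbf 1_{z_i>u}\,du$ and apply \eqref{eq:levelhyp} at each level and for each sign. This shows that the sum is nonpositive. Hence the final value of $\Pi$ has expectation at most $e^{NpS/D}=e^N$. Each escape contributes a factor at least $pe^{cy/D}/2$, and Markov's inequality concludes.
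\end{proof}

We call a neuron \emph{supported} if at least $7/8$ of its neighbors satisfy $|x_j|\leq w$. The remaining neighbors may trap it far from $\Theta$. The next lemma shows that this trap is shallow.

\begin{lemma}\label{lem:heal}
Suppose that a neuron is watched only while it is supported and $|x_i|>w$. Let $\Lambda=\ell^2D^{-1}e^{0.017/D}$. The probability that at least $\zeta N$ neurons are watched during the whole of $[0,S)$ is at most $2^N(2e^{-S/2\Lambda})^{\zeta N}$.
\end{lemma}

\begin{proof}
We represent a watched $x_i$ in $(w,\ell-w)$. Its drift lies between $F_-(x_i)$ and $F_+(x_i)$, where
\[
F_\pm(x)=\tfrac78f(x\pm w)\pm\big(\tfrac18+\delta\big)=\tfrac78\big(f(x\pm w)\pm0.144\big).
\]
Let $x_*\in[\frac12,\ell-\frac12]$ be the zero of $f$ in $(0,\ell)$. On this period, $f(x_*+y)=(e^{\rho y}-1)/\rho$ lies between $y$ and $e^y-1$. So, for every $\rho\in(0,1)$,
\begin{align*}
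\int_{x_*}^{\ell-w}(-F_-)_+&\leq\frac78\int_{-0.05}^{0.144}(0.144-y)\,dy<0.0165,\\
\int_w^{x_*}(F_+)_+&\leq\frac78\int_{\log0.856}^{0.05}(e^y-0.856)\,dy<0.017 .
\end{align*}
Let $H=F_+$ on the left of $x_*$ and $H=F_-$ on its right. Define $\psi$, up to an additive constant, by
\[
\psi'(x)=-\frac1D\int_{x_*}^x\exp\Big(-\frac1D\int_u^xH\Big)du .
\]
Then $D\psi''+H\psi'=-1$ and $|\psi'|\leq\Lambda/\ell$, so we may take $\Lambda\leq\psi\leq2\Lambda$. Since $\psi'$ has the sign of $x_*-x$, the drift of $\psi(x_i)$ is at most $-1$ while $i$ is watched. Hence, for $i$ watched from time $0$, the process $e^{s/2\Lambda}\psi(x_i(s))$, stopped at the end of the watch, is a positive supermartingale. By orthogonality, so is any product of these processes over distinct neurons. Thus $n$ given neurons are all watched during $[0,S)$ with probability at most $(2e^{-S/2\Lambda})^n$. A union bound ends the proof.
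\end{proof}

We can now analyze one epoch. We set
\[
S_1=e^{0.018/D},\qquad S_2=S_1+99,\qquad \nu_*=\min\Big\{\frac a4,\frac{Q_*}{16C_0}\Big\}.
\]

\begin{lemma}\label{lem:epoch}
For each $\zeta\in(0,\nu_*/200]$ there are $c,D_0>0$ such that the following holds for $D\leq D_0$. If $Q(0)\leq Q_*/2$ and $\nu:=\nu_{2\delta}(0)\leq\nu_*$, then with probability at least $1-8S_2e^{-cN/D}$,
\begin{align}
Q(s)&\leq e^{-as}Q(0)+2C_0(\nu+2\zeta)\qquad\text{for all }s\leq S_2,\label{eq:epochQ}\\
\nu_{2\delta}(S_2)&\leq\tfrac{24}{25}\nu+7\zeta .\label{eq:epochnu}
\end{align}
\end{lemma}

\begin{proof}
We take $D_0\leq\zeta$, and we stop watching all the neurons as soon as $Q$ reaches $Q_*$. We discard the exceptional event of Lemma~\ref{lem:track} and four other events, each of probability at most $e^{-cN/D}$ when $D_0$ is small.

\emph{Step 1: few defects are created.} Let $A(s)$ consist of the neurons with $|x_i(0)|>2\delta$ and of those which have escaped by time $s$ in this step. On $[0,S_2]$ we watch the complement of $\overline{A(s)}$, with $r=2\delta$ and $y=w-2\delta$. Lemma~\ref{lem:level} with $h=w$ gives \eqref{eq:levelhyp} with $c=0.4$. As $cy=0.0192>0.018$, Lemma~\ref{lem:barrier} allows us to assume that $|A(S_2)|\leq(\nu+\zeta)N$.

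By Lemma~\ref{lem:closure}, we have $\nu_w\leq\frac85(\nu+\zeta)$ until $Q$ reaches $Q_*$. Lemma~\ref{lem:track} gives \eqref{eq:epochQ} up to that time. The right-hand side of \eqref{eq:epochQ} is at most $\frac34Q_*$. So $Q$ does not reach $Q_*$, and \eqref{eq:epochQ} holds on $[0,S_2]$.

\emph{Step 2: supported defects are repaired.} At time $s$, every neuron outside $\Gamma(A(s))$ is supported. First, we watch each neuron from time $0$ until it enters $[-w,w]$ or $\Gamma(A(s))$. Since $S_1/\Lambda=D\ell^{-2}e^{0.001/D}$, Lemma~\ref{lem:heal} allows us to assume that all the neurons outside $\Gamma(A(S_1))$, except at most $\zeta N$, visit $[-w,w]$ by time $S_1$.

Second, on $[0,S_1]$, we watch each neuron from its first visit to $[-w,w]$ and as long as it is outside $\Gamma(A(s))$, with $r=y=w$. By \eqref{eq:sign}, a watched neuron with $\pm x_i>w$ satisfies
\[
\pm F_i\leq-\tfrac78(1-6w)+\tfrac18=-0.4875 .
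\]
So Lemma~\ref{lem:barrier} applies with $c=0.4$ and $cy=0.02>0.018$, and we may assume that at most $\zeta N$ neurons escape. Therefore the set
\[
E=\{i\notin\Gamma(A(S_1)):|x_i(S_1)|>2w\}
\]
has at most $2\zeta N$ elements.

\emph{Step 3: the window is narrowed.} On $[S_1,S_2]$, let $r(s)=2w-\delta(s-S_1)$, so that $r(S_2)=\delta$, and let $y=\delta$. Let $E(s)$ consist of $E$ and of the neurons which have escaped by time $s$ in this step. We watch the complement of
\[
E(s)\cup\Gamma\big(A(S_1)\cup E(s)\big).
\]
The unwatched neurons belong to $\overline{A(S_1)\cup E(s)}$, and a watched neuron has fewer than $k$ neighbors in that set. Lemma~\ref{lem:level} with $h=2w+\delta$ gives \eqref{eq:levelhyp} with $c=0.2$. The interval has length $99$, so by Lemma~\ref{lem:barrier} we may assume that $|E(S_2)|\leq3\zeta N$. At time $S_2$, the watched neurons satisfy $|x_i|\leq2\delta$. By Lemma~\ref{lem:closure}, the number of the others is at most $3\zeta N+\frac{24}{25}(\nu+4\zeta)N$. This proves \eqref{eq:epochnu}.
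\end{proof}

\begin{proposition}\label{prop:stab}
There is $r_0>0$ with the following property. For every $r>0$ there are $c,D_0>0$, and for every $D\leq D_0$ there are $S\geq e^{0.018/D}$ and $C$, such that
\[
\Delta(X(0))\leq r_0\quad\Longrightarrow\quad\PP\Big(\sup_{S\leq s\leq2S}\Delta(X(s))>r\Big)\leq Ce^{-cN/D}.
\]
\end{proposition}

\begin{proof}
Let $\Theta(0)$ realize the minimum in $\Delta(X(0))$. For $r_0$ small, the hypotheses of Lemma~\ref{lem:epoch} hold at time $0$. Take $D$ so small that $e^{-aS_2}\leq1/2$. Then \eqref{eq:epochQ} and \eqref{eq:epochnu} imply the same hypotheses at time $S_2$, and we can iterate over $2n$ epochs by the Markov property. We obtain $\nu_{2\delta}(jS_2)\leq(24/25)^j+175\zeta$ for $j\leq2n$. Then \eqref{eq:epochQ} gives
\[
Q\leq C'\big((24/25)^n+\zeta\big)\qquad\text{on }[nS_2,2nS_2],
\]
with $C'$ independent of $n$, $\zeta$ and $D$. Since $\Delta(X)^2$ is at most a constant times $Q$, it remains to choose $\zeta$ small, $n$ large and $S=nS_2$.
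\end{proof}

We now finish the proof of Theorem~\ref{th:stab}. Write $\Delta_s=\Delta(\varphi(s/v)/\rho)$. Choose $\eta_0$ so that $\mathcal R\geq1-\eta_0$ implies $\Delta\leq r_0$. Choose $r\leq r_0/2$ so that $\Delta\leq2r$ implies $\mathcal R\geq1-\eta$. By Propositions~\ref{prop:red} and~\ref{prop:stab}, for $b$ small and all $s\geq0$,
\begin{equation}\label{eq:step}
\PP\Big(\Delta_s\leq r_0,\ \sup_{S\leq u\leq2S}\Delta_{s+u}>2r\Big)\leq(C+4)e^{-cN/D}.
\end{equation}
If none of these events occurs for $s=0,S,\dots,nS$, then $R(t)\geq1-\eta$ on $[S/v,(n+2)S/v]$. We take $n=\lfloor e^{cN/2D}\rfloor$, use a union bound and adjust the constants.\qed

\subsection{Proof of the Result of Synchronization (Th.~\ref{th:sync})}

As in \citet{FW}, we compare the cost of reaching the synchronized state with the cost of leaving it. The path to synchronization comes from the volume expansion argument of \citet{MS}.

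\begin{lemma}\label{lem:steer}
For all $r,\iota>0$ there are $S',\lambda_1,D_1>0$ such that, if $\lambda(G)\leq\lambda_1$ and $D\leq D_1$, then from every initial point
\[
\PP\big(\Delta(X(S'))\leq r\big)\geq\tfrac14e^{-\iota N/D}.
\]
\end{lemma}

\begin{proof}
Let $M$ be a large integer and $h=\ell/M$. We build a deterministic path $x^*$ which starts from $X(0)$, makes finitely many jumps, and otherwise solves
\begin{equation}\label{eq:mf}
(x_i^*)'=\frac1N\sum_jf(x_i^*-x_j^*).
\end{equation}
At time $0$, we round each coordinate to $h\ZZ$. This creates at most $M$ clusters of neurons with equal positions modulo $\ell$.

Suppose that there are $n\geq2$ clusters, of relative sizes $p_1,\dots,p_n$. On the open subset of $(\mathbb R/\ell\ZZ)^n$ where their positions are distinct, \eqref{eq:mf} reads $y_l'=\sum_{l'\neq l}p_{l'}f(y_l-y_{l'})$. This field is bounded and its divergence is at least $1-\rho$. So the points which have no collision by time $\tau$ form a set of volume at most $\ell^ne^{-(1-\rho)\tau}$. For some $\tau=\tau(M,\rho)\geq1$, this is smaller than $(h/M)^n$ for all $n\leq M$. We can therefore move each cluster by at most $h/M$ so that a collision occurs within time $\tau$. We merge the clusters which collide and repeat.

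At time $S'=M\tau$ a single cluster remains. The norms $h_l$ of the jumps, which occur at times $s_l$, satisfy $\sum h_l\leq2h$. Between the jumps,
\[
\|F(x^*)-(x^*)'\|\leq\sum_l\lambda(G)\sqrt{p_l}\leq\lambda(G)\sqrt M .
\]

Let $\tilde\PP$ be the law on $[0,S']$ of \eqref{eq:X} with the additional drift $-5(X-x^*)$. Set $u^2=\tilde\EE\|X-x^*\|^2$ and $u_0^2=\lambda(G)^2M+2D$. By \eqref{eq:onesided}, $(u^2)'\leq-u^2+u_0^2$ between the jumps. Hence
\[
u(s)\leq u_0+\sum_{s_l\leq s}h_le^{-(s-s_l)/2}.
\]
We choose $\lambda_1$ and $D_1$ so that $u_0^2S'\leq h^2$. Then $u(S')\leq3h$ and $\int_0^{S'}u^2\leq10h^2$. If $6h\leq r$, the event $\Omega=\{\Delta(X(S'))\leq r\}$ satisfies $\tilde\PP(\Omega)\geq1/2$. By Girsanov's theorem, the relative entropy of $\tilde\PP$ with respect to $\PP$ is
\[
\mathcal H=\frac{25N}{4D}\int_0^{S'}u^2\leq\frac{63h^2N}{D}.
\]
The entropy inequality $\tilde\PP(\Omega)\log(1/\PP(\Omega))\leq\mathcal H+\log2$ gives $\PP(\Omega)\geq\frac14e^{-126h^2N/D}$. It suffices to take $M$ large.
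\end{proof}

Suppose that $\lambda(G)\leq a:=1/25$. The smallest eigenvalue of $P$ is at most $-1/d$, so $d\geq25$. For $|Z|\leq aN$ we have $\mathcal E(Z)\leq\frac d2(\lambda(G)+a)|Z|\leq\frac38k|Z|$. Thus $G$ is an $a$-expander.

Let $c_*$ be the exponent given by Proposition~\ref{prop:stab} for $r=r_0/2$. It depends only on $\rho$. We apply Lemma~\ref{lem:steer} with $r=r_0/2$ and $\iota=c_*/2$, and we set $\lambda_0=\min\{\lambda_1,a\}$. For small $D$, the time $S$ of Proposition~\ref{prop:stab} exceeds $S'$. By the Markov property at time $S-S'$, the event $\{\Delta(X(S))\leq r_0/2\}$ has probability at least $p_N=\frac14e^{-c_*N/2D}$ from every initial point. Its probability is at least $1-Ce^{-c_*N/D}$ if $\Delta(X(0))\leq r_0$.

We return to the network. For $b$ small, Proposition~\ref{prop:red} with $\zeta=r_0/2$ and $K=c_*/D$ gives
\[
\PP(\Delta_{s+S}>r_0)\leq(1-p_N)\,\PP(\Delta_s>r_0)+(C+4)e^{-c_*N/D}
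\]
for all $s\geq0$. By iteration,
\[
\PP(\Delta_s>r_0)\leq e^{-p_N\lfloor s/S\rfloor}+4(C+4)e^{-c_*N/2D}.
\]
This is exponentially small in $N$ when $s\geq S(1+N/p_N)$. One application of \eqref{eq:step}, with the value of $r$ corresponding to $\eta$, ends the proof.\qed

\subsection{Proof of the Result of Desynchronization (Th.~\ref{th:desync})}

We use componentwise reflection with a concave distance, as in \citet{Eb}. The point to check is that the jump of $f$ does not spoil the estimate. We first convolve $f$, $f_0$ and $\sigma$ with an even smooth probability density of small support. We keep $|f|\leq1$, the Lipschitz bound on $f_0$, and the oddness and monotonicity of $\sigma$. The constants below do not depend on this smoothing.

Let $g(z)=|\sin(\pi z/\ell)|$ and $\mathrm d(x,y)=\sum_ig(x_i-y_i)$. Consider two solutions $x,y$ of $x'=F(x)$. At a given time, choose representatives such that $z_i=x_i-y_i\in[-\ell/2,\ell/2]$. For almost every time,
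\[
\frac{d}{ds}\mathrm d(x,y)=\frac\pi\ell\sum_i\sgn(z_i)\cos(\pi z_i/\ell)\big(F_i(x)-F_i(y)\big).
\]
Replacing the cosines by $1$ costs at most $C\,\mathrm d(x,y)$. The contribution of $f_0$ is also at most $C\,\mathrm d(x,y)$. The contribution of $\sigma$ along an edge is then a positive multiple of
\[
-(\sgn z_i-\sgn z_j)\big(\sigma(x_i-x_j)-\sigma(y_i-y_j)\big)\leq0 .
\]
So the flow expands $\mathrm d$ by at most $e^{C_1s}$, where $C_1$ depends only on $\rho$.

For the noise alone, we couple each coordinate by reflection until it meets its copy modulo $\ell$. Since $g''=-(\pi/\ell)^2g$ off $\ell\ZZ$, the expectation of $\mathrm d$ is multiplied by $e^{-4\pi^2Ds/\ell^2}$. Choose $\kappa_1$ so that $4\pi^2D/\ell^2\geq C_1+1$ for $\kappa\geq\kappa_1$. We alternate the flow and the noise over short time steps and let the step go to $0$. This shows that the semigroup $\mathcal P_s$ of the diffusion multiplies $\mathrm d$-Lipschitz constants by at most $e^{-s}$.

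The function $u(x)=N^{-1}\sum\cos(2\pi x_i/\ell)$ is $(2/N)$-Lipschitz for $\mathrm d$. By rotation invariance, $\mathcal P_su(x+\frac\ell2\mathbf 1)=-\mathcal P_su(x)$, so $|\mathcal P_su|\leq e^{-s}$. Moreover $|\partial_i\mathcal P_su|\leq Ce^{-s}/N$, so the martingale $\mathcal P_{S-s}u(X(s))$ has bracket at most $CD/N$. The same holds with sines. Hence
\[
\PP\big(\mathcal R(X(S))>2e^{-S}+\eta/3\big)\leq4e^{-c\eta^2N/D}.
\]
For fixed $N$, Girsanov's theorem shows that the laws converge in total variation when the smoothing is removed. So the bound holds for \eqref{eq:X}. We choose $S$ with $2e^{-S}\leq\eta/3$, and we apply Proposition~\ref{prop:red} with $t_0=t-S/v$, $\zeta=\eta/3$ and $K=1$.\qed

\appendix
\section{Phase Reduction Uniformly in the Network}

We prove Proposition~\ref{prop:red}. Classical averaging does not apply directly, because the number of neurons is unbounded and the effect of a spike is discontinuous at equal phases. We show that, on most edges, the noise prevents simultaneous spikes.

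We fix a small $\varpi>0$ and an integer $L\geq1/\varpi$. Starting from $t_0$, we cut time into blocks of length $LT$. In the slow time $s=v(t-t_0)$, a block has length $h=b\mu L$, and we use $\lceil S/h\rceil$ blocks. Constants $C$ do not depend on $\varpi$ or $L$. The symbols $O$ and $o$ refer to $b\to0$ with the other parameters fixed. They are uniform in the graph, the block and $t_0$.

We use the following bound. If $U_1,\dots,U_N\in[0,1]$ are adapted to some filtration, with conditional means at most $p$, then $\EE\,p^{-\sum U_i}\leq2^N$. By Jensen's inequality, the same bound holds when $\sum U_i$ is replaced by an average of such sums over the blocks. We fix $p$ with $2p^\varpi\leq e^{-K}$. Then
\begin{equation}\label{eq:chernoff}
\PP\Big(\text{the average over the blocks of }\textstyle\sum_iU_i\text{ exceeds }\varpi N\Big)\leq e^{-KN}.
\end{equation}

\medskip\noindent\emph{Step 1: number of spikes.} Take the beginning of a block as the origin of time. Let $n_i$ be the number of spikes of $i$ in the block, and $\xi_i(t)=\sqrt\kappa\int_0^te^{-(t-r)}dW_i(r)$. A spike of $j$ is an input $bP_{ij}$ which lowers $Y_i$. If $i$ does not spike in $(u,t)$, then
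\begin{equation}\label{eq:Y}
Y_i(t-)=e^{-(t-u)}Y_i(u)-\sqrt b\,\big(\xi_i(t)-e^{-(t-u)}\xi_i(u)\big)-\mathcal I ,
\end{equation}
where $\mathcal I$ lies between $0$ and the input received in $(u,t)$. If $i$ spikes at $t$, then $Y_i(t-)-1$ lies between $0$ and the input received at $t$. Let $\omega_i=\sqrt b\sup|\xi_i|$. Summing over the intervals between consecutive spikes, we get
\[
(q-1)(n_i-1)\leq qLT+(2+LT)\omega_i+b(Pn)_i .
\]
As $b\leq(q-1)/2$, this gives $\|n\|\leq CL(1+\|\omega\|)$. The same argument applies to the counts stopped at any firing time, so these times do not accumulate. The $\sup|\xi_i|$ are independent and have Gaussian tails, so $\PP(\|\omega\|>1)\leq2^Ne^{-cN/b}$ for some $c=c(L,\kappa)>0$. For small $b$, outside an event of probability $e^{-KN}$, we thus have $\|n\|\leq CL$ in every block.

\medskip\noindent\emph{Step 2: regular neurons.} Choose a compact set $\mathcal K\subset C[0,LT]$ with $\PP(\xi_i\notin\mathcal K)\leq p/2$. We call $i$ \emph{regular} in the block if
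\begin{itemize}
\item[(a)] $\xi_i\in\mathcal K$, and $\sqrt{\kappa b}\,|\int_u^0e^rdW_i(r)|\leq1$ for all past times $u\leq0$;
\item[(b)] $(Pn)_i\leq CL/\varpi$.
\end{itemize}
By time reversal, the supremum of the integrals in (a) is stochastically dominated by the maximal modulus of a Brownian motion on $[0,1/2]$. So, for small $b$, condition (a) fails with probability at most $p$, independently for different neurons, and \eqref{eq:chernoff} applies. Condition (b) fails for at most $\varpi N$ neurons, by Markov's inequality.

Let $i$ be regular. By (a), $Y_i(0)\leq1+(\beta-\alpha)/(\beta-\theta)$, so $\varphi_i(0)\geq-C$. By (b), its total input in the block is $O(b)$. Set $t_{il}=lT-\varphi_i(0)$ for $l\geq1$. Equation \eqref{eq:Y} first shows that the $l$-th spike $\tau_{il}$ of $i$ occurs at time $t_{il}+O(\sqrt b)$, and that
\begin{equation}\label{eq:free}
Y_i(t)=qe^{-(t-\tau_{il})}+O(\sqrt b)\qquad\text{from }\tau_{il}\text{ until the next spike.}
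\end{equation}
We then expand \eqref{eq:Y} to first order at each spike and use the equicontinuity of $\mathcal K$. For $t_{il}\leq(L-\frac12)T$, this gives
\begin{equation}\label{eq:times}
|\tau_{il}-t_{il}+\sqrt b\,\Xi_{il}|\leq\epsilon_b\sqrt b,\qquad
\Xi_{il}=\xi_i(t_{i1})+\sum_{l'=2}^l\big(\xi_i(t_{il'})-q^{-1}\xi_i(t_{i,l'-1})\big),
\end{equation}
with a deterministic $\epsilon_b=o(1)$.

\medskip\noindent\emph{Step 3: simultaneous spikes.} We define $t_{il}$ and $\Xi_{il}$ by the same formulas for all neurons. We call an edge $ij$ \emph{tied} if
\[
|t_{il}-\sqrt b\,\Xi_{il}-t_{jl'}+\sqrt b\,\Xi_{jl'}|\leq2\epsilon_b\sqrt b
\]
for some $l,l'\geq2$ with $t_{il},t_{jl'}\leq(L-\frac12)T$. There are at most $L^2$ such pairs of indices. Given the past at the beginning of the block, the families $(\Xi_{il})_l$ are independent and Gaussian, and $\Xi_{il}$ has variance at least $\kappa(1-q^{-2})/2$ for $l\geq2$. We reveal these families one after the other. The conditional mean of $U_i=\sum_{j<i}P_{ij}\mathbf 1_{ij\text{ tied}}$ is $O(\epsilon_b)$, so \eqref{eq:chernoff} applies for small $b$.

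An edge is \emph{good} in the block if it is not tied and both its ends are regular. Outside an event of probability $3e^{-KN}$, the bound of Step 1 holds and the fraction of bad edges, averaged over the blocks, is at most $6\varpi$. We assume this from now on.

\medskip\noindent\emph{Step 4: averaging.} Let $\Psi_i(t)$ be $\varphi_i(t)-(t-t_0)$ plus $T$ times the number of spikes of $i$ in $(t_0,t]$. It varies by $O(\sqrt b)$ in a block where $i$ is regular. Between firing times,
\[
d\Psi_i=\sqrt{\kappa b}\,Y_i^{-1}dW_i+\tfrac12\kappa b\,Y_i^{-2}dt .
\]
At a firing time $\tau$, let $\mathcal I=b\sum_{j\in J(\tau)}P_{ij}\leq b$. The jump of $\Psi_i$ is $\log Y_i(\tau-)$ if $i$ spikes, and $-\log(1-\mathcal I/Y_i(\tau-))$ otherwise. In both cases it equals $g_i(\tau)\mathcal I$ with $g_i(\tau)\in[0,1]$. If $i$ does not spike, $g_i(\tau)=1/Y_i(\tau-)+O(b)$.

Consider a good edge $ij$, and let $y$ be the value of $(\Psi_i-\Psi_j)/\rho$ at the beginning of the block. We set aside at most $C$ spikes of $i$ and $j$ near the ends of the block. By \eqref{eq:times}, none of the remaining spikes is simultaneous with a spike of the other neuron. There are two cases.

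If $y$ is farther than $b^{1/4}$ from $\ell\ZZ$, then \eqref{eq:free} gives $g_i(\tau)=\mu(1+\rho f(y))+o(1)$ at the spikes of $j$, and symmetrically for $g_j$. We set $G_{ij}=f(y)$ and $G_{ji}=f(-y)$.

Otherwise, we replace $y$ by the nearest point of $\ell\ZZ$. The spikes of $i$ and $j$ come in pairs separated by a time $o(1)$. In each pair, the later neuron receives its input with $g=1+o(1)$, and the earlier one with $g=1/q+o(1)$. Note that $1=\mu(1+\rho)$ and $1/q=\mu(1-\rho)$. We let $G_{ij}=-G_{ji}\in[-1,1]$ be the number of pairs where $j$ is first, minus the number where $i$ is first, divided by $L$.

In both cases, for small $b$,
\begin{equation}\label{eq:kicks}
\Big|\sum_{\tau\text{ spike of }j}g_i(\tau)-L\mu(1+\rho G_{ij})\Big|\leq C,
\end{equation}
and there is $\sigma_*\in[\sigma(y-),\sigma(y+)]$ such that
\begin{equation}\label{eq:adm}
G_{ij}=f_0(y)-\sigma_*,\qquad G_{ji}=f_0(-y)+\sigma_* .
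\end{equation}
On bad edges we set $G_{ij}=0$. The left-hand side of \eqref{eq:kicks} is then at most $n_j+L$. Finally, the integral of $Y_i^{-2}$ over the block is at most $LT$. If $i$ is regular, \eqref{eq:free} shows that it differs from $L(1-q^{-2})/2=2L\mu^2\rho$ by at most $C$.

In slow time, let $x_i(s)=\Psi_i(t_0+s/v)/\rho-(\rho^{-1}+\rho D)s$, and let $M_i$ be its continuous martingale part. We define the errors $r_i$ and $\tilde r_i$ by
\[
x_i(s)=x_i(0)+\int_0^s\sum_jP_{ij}G_{ij}\,du+M_i(s)+r_i(s),\qquad\langle M_i\rangle_s=2Ds+\tilde r_i(s).
\]
Let $\mathfrak f$ be the fraction of bad edges in a block. It also bounds the fraction of irregular neurons. By the Cauchy--Schwarz inequality and $\|n\|\leq CL$, the block contributes at most $Ch(L^{-1}+\sqrt{\mathfrak f})$ to the errors, on average over $i$. An incomplete block adds at most $Ch$ to this bound. Therefore, for small $b$,
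\begin{equation}\label{eq:errors}
\frac1N\sum_i\sup_{s\leq S}\big(|r_i(s)|+|\tilde r_i(s)|\big)\leq C\sqrt\varpi .
\end{equation}

\medskip\noindent\emph{Step 5: coupling.} The $M_i$ are orthogonal continuous martingales. We apply Knight's theorem \citep[Chapter V, Section 1]{RY} conditionally on the past at $t_0$. On an extension of the probability space, it gives independent Brownian motions $B_i$, independent of this past, such that $M_i=\sqrt{2D}\,B_i(\langle M_i\rangle/2D)$. Let $X$ be the solution of \eqref{eq:X} driven by $B$ with $X(0)=x(0)$, and let $u_i=M_i+r_i-\sqrt{2D}\,B_i$.

Fix $\zeta_1\in(0,1)$. By \eqref{eq:errors}, all but $C\varpi^{1/4}N$ neurons have errors at most $\varpi^{1/4}$. The probability that $\sqrt{2D}B_i$ oscillates by more than $\zeta_1/2$ on some subinterval of $[0,S+1]$ of length $\varpi^{1/4}/2D$ tends to $0$ with $\varpi$. These events are independent. So, for $\varpi\leq\zeta_1$ small enough and outside a fourth event of probability $e^{-KN}$, we have $\sup_{s\leq S}|u_i|\leq\zeta_1$ for all but $2\zeta_1N$ neurons.

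The rest of the argument is pathwise. The vector $z=x-X-u$ is absolutely continuous, with $z(0)=0$ and $|z_i'|\leq2$. With $\tilde y=X_i-X_j$,
\[
\frac d{ds}\|z\|^2=\frac1N\sum_{i,j}P_{ij}\big[z_i(G_{ij}-f(\tilde y))+z_j(G_{ji}-f(-\tilde y))\big].
\]
Consider a good edge with $|u_i|,|u_j|\leq\zeta_1$. For small $b$, we have $|y-\tilde y-(z_i-z_j)|\leq3\zeta_1$. By \eqref{eq:adm}, its bracket equals
\[
z_i\big(f_0(y)-f_0(\tilde y)\big)+z_j\big(f_0(-y)-f_0(-\tilde y)\big)-(z_i-z_j)\big(\sigma_*-\sigma(\tilde y)\big).
\]
We have $(y-\tilde y)(\sigma_*-\sigma(\tilde y))\geq0$ and $|\sigma_*-\sigma(\tilde y)|\leq C$. So the bracket is at most $C(z_i^2+z_j^2+\zeta_1)$. The other edges have bounded brackets, and their fraction is at most $C\zeta_1$ on average over time. Gronwall's lemma gives $\sup_{s\leq S}\|z\|^2\leq C\zeta_1$.

Consequently, $x(s)$ and $X(s)$ are at distance at most $C\sqrt{\zeta_1}$ modulo $\ell\ZZ^N$, for all $s\leq S$. Modulo $\ell\ZZ^N$, the vector $x(s)$ differs from $\varphi(t_0+s/v)/\rho$ by a multiple of $\mathbf 1$. The functions $\Delta$ and $\mathcal R$ are Lipschitz and invariant under these translations. We choose $\zeta_1$ small, then $\varpi$, then $b_0$, and the proposition follows.\qed

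\end{document}
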